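# The Exact Second-Order Bound for [0,1]-Valued Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable $[0,1]$-valued regression over a finite class $\mathcal F$. Li and Jun (2025) proved that the minimizer of their betting loss has mean absolute error of order $\sqrt{Rv}+R$, up to a logarithm, where $R=\ln|\mathcal F|/n$ and $v$ is the unknown average conditional variance. We determine how far this can be improved. As $|\mathcal F|\to\infty$, the minimax error is $(1+o(1))\Psi(R,v)$, uniformly in $n$ and $v$, for an explicit function $\Psi$ that interpolates between $R/(2\ln2)$ and $\sqrt{2Rv}$. The lower bound holds for learners that know the input distribution, the noise model and every conditional variance. The matching estimator knows none of them, so variance adaptivity does not cost even a constant factor. In contrast, no loss function minimized over $\mathcal F$ attains $\Psi$ when $v>0$ and $0<R<\ln 2$. When the variance term dominates, the best proper estimator needs exactly twice the optimal number of samples, and the recent sign-betting estimator needs exactly four times that number.

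## 1 Introduction

In $[0,1]$-valued regression, a learner observes $n$ i.i.d. pairs $(x_t,y_t)$ with $y_t\in[0,1]$. The regression function $f^*$ lies in a known class $\mathcal F$, and the goal is a predictor $\hat f$ with small error $\mathbb E_x|\hat f(x)-f^*(x)|$. The conditional variance $\sigma_x^2$ of the label is unknown and may vary arbitrarily with $x$.

Following the first-order bounds of Foster and Krishnamurthy (2021), Li and Jun (2025) introduced the betting loss. With probability $1-\delta$, its minimizer has error

$$O\left(\sqrt{\frac{\mathbb E\sigma_x^2\,\ln(|\mathcal F|n/\delta)}{n}}+\frac{\ln(|\mathcal F|n/\delta)}{n}\right). \tag{1}$$

Li, Han and Jun (2026) recovered this variance-adaptive rate with sign betting, an estimator due to Baraud and Maillard (2025).

Li and Jun draw two conclusions from (1): adapting to the variance is a statistical free lunch, and a suitable loss function is enough to obtain it. A bound that holds up to constants cannot say whether a learner that models the noise needs less data. Nor can it say whether a learner gives something up by minimizing a loss. We therefore ask:

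> *What is the best possible second-order bound, can it be attained without knowing the variances, and can a loss minimizer attain it?*

We answer all three parts for large finite classes. The best bound is an explicit function $\Psi$ of $\ln|\mathcal F|/n$ and $\mathbb E\sigma_x^2$ (Theorems 2 and 4). One estimator attains it at every noise level, with no information about the noise. No estimator with output in $\mathcal F$ attains it at any nontrivial point with positive variance (Theorem 6).

As a special case, let $v=\mathbb E\sigma_x^2$, fix $\delta<1/2$, and ask for error $e=o(v)$. The worst-case sample sizes are as follows, each up to a factor $1+o(1)$.

| Estimator | Samples necessary and sufficient |
|---|---|
| Best estimator, given the noise model and all variances | $2v\ln\lvert\mathcal F\rvert/e^2$ |
| Best estimator, given nothing about the noise | $2v\ln\lvert\mathcal F\rvert/e^2$ |
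| Best minimizer of a loss over $\mathcal F$ | $4v\ln\lvert\mathcal F\rvert/e^2$ |
| Sign betting | $8v\ln\lvert\mathcal F\rvert/e^2$ |

## 2 Preliminaries

**Notations.** We write $f_x=f(x)$ and $\|g\|=\mathbb E_x|g_x|$. The projection onto $[-K,K]$ is $\mathrm{clip}_K$. Information is measured in nats. The symbol $O(\cdot)$ hides numerical constants, and $O_\varepsilon(\cdot)$ hides constants that depend only on $\varepsilon$.

**The regression problem.** The sample $D_n$ is i.i.d. from a distribution on $\mathcal X\times[0,1]$. The class $\mathcal F\subset\{\mathcal X\to[0,1]\}$ is finite and contains $f^*_x=\mathbb E[y\mid x]$. We put $\sigma_x^2=\mathrm{Var}(y\mid x)\le1/4$.

Estimators know $\mathcal F$ and may be randomized. An estimator is *proper* if its output always lies in $\mathcal F$. If losses may depend on the whole sample and on $\mathcal F$, as the betting loss does, then loss minimizers over $\mathcal F$ are the same as proper estimators.

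**The benchmark.** For $\rho\in[-1,1]$, let

$$C(\rho)=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)=\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)}.$$

This is the capacity of the binary symmetric channel with crossover probability $(1-\rho)/2$. It satisfies $\rho^2/2\le C(\rho)\le\rho^2\ln2$. For $R,v\ge0$, define

$$\boxed{\ \Psi(R,v)=\max\Big\{\frac{\alpha\rho}2:\ \alpha,\rho\in[0,1],\ \ \alpha C(\rho)\le R,\ \ \alpha(1-\rho^2)\le4v\Big\}.\ } \tag{2}$$

To interpret (2), suppose that a fraction $\alpha$ of the inputs have Bernoulli labels with mean $(1\pm\rho)/2$, and the other inputs have label $0$. The first constraint says that the sample carries too little information to identify $f^*$. The second is the variance budget. The objective is the error of a learner that does not know the signs.

**Lemma 1.**

1. $\Psi$ is nondecreasing and concave, and $\Psi(R,\ell^2v)\ge\ell\,\Psi(R,v)$ for $\ell\in(0,1]$.
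2. $\Psi(R,v)\le\sqrt{2Rv}+R/(2\ln2)$.
3. If $R\le\ln2$ and $v\le1/4$, then $\Psi(R,v)\ge\max\{\sqrt{Rv},\,R/(2\ln2)\}$. Moreover, $\Psi(R,v)=(1+o(1))\sqrt{2Rv}$ as $R/v\to0$.
4. If $0<R<\ln2$ and $v>0$, the maximizer in (2) is given by the unique $\rho\in(0,1)$ with $R/C(\rho)=\min\{1,4v/(1-\rho^2)\}$, and $\alpha$ is this common value.

For $R\ge\ln2$ we have $\Psi=1/2$, which the constant predictor $1/2$ attains.

## 3 The Exact Second-Order Bound

**The lower bound.** The hard instances have Bernoulli labels and a fixed variance function. Telling the learner about the noise therefore does not help.

**Theorem 2.** *Let $\varepsilon\in(0,1)$, $M\ge2$, $n\ge1$, $v\in[0,1/4]$ and $R=\ln M/n$. There are an input distribution and a class $\mathcal F$ of size $M$ with the following properties under labels $y\mid x\sim\mathrm{Bernoulli}(f^*_x)$. The function $\sigma_x^2$ is the same for all $f^*\in\mathcal F$, and $\mathbb E\sigma_x^2\le v$. For every estimator, some $f^*\in\mathcal F$ satisfies*

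$$\mathbb P\Big(\|\hat f-f^*\|\ge(1-\varepsilon)^2\,\Psi(R,v)\Big)\ge1-\frac1{\varepsilon^2}\Big(\frac8{\ln M}+M^{-\varepsilon/2}\Big).$$

**An information inequality.** To match Theorem 2, we must show that no skewed or non-binary noise is harder than the symmetric channel. This is the role of the next lemma.

**Lemma 3.** *If $Y\in[0,1]$ and $Z$ takes finitely many values, then*

$$\mathbb E\big|\mathbb E[Y\mid Z]-\mathbb EY\big|\le\Psi\big(I(Z;Y),\ \mathbb E\,\mathrm{Var}(Y\mid Z)\big).$$

Since $\Psi$ is concave, this is a family of linear inequalities, one for each supporting plane of $\Psi$. Different planes are tight at different noise levels, but all the inequalities have the same center $\mathbb EY$. This is why a single prediction can serve all noise levels without loss.

**The estimator.** Algorithm 1 makes one pass over the data. At each step, every $f\in\mathcal F$ places a clipped bet against the prediction $m$ and pays for its own squared residual. The prices come from a supporting plane of $\Psi$. For the $j$-th plane, the payoff of a hypothesis with value $z$ is

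$$G_j(z,m,y)=\frac1{a_j}\Big[(y-m)\,\mathrm{clip}_1\big(n(z-m)\big)-b_j(y-z)^2-c_j-\frac{\varepsilon^2}{a_j}(y-m)^2\Big].$$

The $J$ planes are combined in the potential

$$\Phi_t=\frac1J\sum_{j=1}^J\bigg(\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\exp\sum_{i\le t}G_j\big(f(x_i),m_i(x_i),y_i\big)\bigg)^{\varepsilon^2},\qquad\Phi_0=1.$$

> **Algorithm 1: Betting on the supporting planes of $\Psi$**
>
> **Require:** $D_n$, $\mathcal F$, $\varepsilon\in(0,1/10]$, $\delta\in(0,1)$.
>
> 1. Set $R=(\ln|\mathcal F|+\varepsilon^{-4}\ln(4/\delta))/n$. If $R\ge\ln2$, return the constant $1/2$.
> 2. Set aside $\lceil\varepsilon n\rceil$ points. Let $\tilde v$ be the smallest mean squared residual of any $f\in\mathcal F$ on them, and put $\bar v=2\tilde v+4R/\varepsilon$. Index the other points by $t=1,\dots,N$.
> 3. For $j=1,\dots,J=\lceil\varepsilon^{-3}\rceil$, put $v_j=\min\{1/4,\,j\bar v/J\}$ and $\psi_j=\Psi(R,v_j)$. Choose a supporting plane $(R',v')\mapsto a_j^0R'+b_jv'+c_j$ of $\Psi$ at $(R,v_j)$. Put $a_j=a_j^0+\varepsilon\psi_j/R$.
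> 4. For $t=1,\dots,N$, let $m_t(x)$ be the smallest prediction in $[0,1]$ that, if $x_t=x$, ensures $\Phi_t\le\Phi_{t-1}$ for every $y_t\in[0,1]$. Then read $(x_t,y_t)$.
> 5. **Return** $\hat f=\frac1N\sum_{t=1}^Nm_t$.

Lemma 10 shows that the prediction in Step 4 exists.

**Theorem 4.** *For every finite class and every realizable distribution, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|\hat f-f^*\|\le(1+O(\varepsilon))\ \Psi\left(\frac{\ln|\mathcal F|+\varepsilon^{-4}\ln(4/\delta)}n,\ \mathbb E\sigma_x^2\right).$$

For fixed $\varepsilon$, Lemma 1 turns this into (1) without the $\ln n$. Letting $\varepsilon\to0$ gives the exact minimax error. Let $\mathcal E_\delta(n,M,v)$ be the infimum of all $e$ with the following property: for every class of size at most $M$, some estimator has error at most $e$ with probability at least $1-\delta$ under every realizable distribution with $\mathbb E\sigma_x^2\le v$.

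**Corollary 5.** *Let $M\to\infty$, with $\delta\le1/2$ and $\ln(1/\delta)=o(\ln M)$. Uniformly in $n\ge1$ and $v\in[0,1/4]$,*

$$\mathcal E_\delta(n,M,v)=(1+o(1))\,\Psi\Big(\frac{\ln M}n,\,v\Big),$$

*and this error is attained without knowledge of $v$.*

In particular, one can achieve

$$\|\hat f-f^*\|\le(1+o(1))\left(\sqrt{\frac{2\,\mathbb E\sigma_x^2\,\ln|\mathcal F|}n}+\frac{\log_2|\mathcal F|}{2n}\right),$$

and neither constant can be lowered, however much the other is raised. Also, $\sigma_x^2\le f^*_x(1-f^*_x)$, with equality in Theorem 2. Hence $\Psi(R,\mathbb E[f^*_x(1-f^*_x)])$ is the exact form of the first-order bound in Li and Jun's Theorem 1.

**The price of minimizing a loss.** Algorithm 1 is improper, and this cannot be avoided. Define

$$\Psi_{\rm prop}(R,v)=\max\Big\{\frac{\alpha\rho_1}2:\ \alpha,\rho_1,\rho_2\in[0,1],\ \ \alpha\big(C(\rho_1)+C(\rho_2)\big)\le2R,\ \ \alpha(2-\rho_1^2-\rho_2^2)\le8v\Big\}.$$

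**Theorem 6.** *Fix $\varepsilon\in(0,1)$, let $M\to\infty$, and put $R=\ln M/n$.*

1. *For all $n$ and $v\in[0,1/4]$, there is a class of size at most $M$ on which every proper estimator has error at least $(1-\varepsilon)\Psi_{\rm prop}(R,v)$ with probability at least $1/2-o(1)$, under some realizable distribution with $\mathbb E\sigma_x^2\le v$. The $o(1)$ is uniform in $n$ and $v$.*
2. *If $0<R<\ln2$ and $0<v\le1/4$, then $\Psi_{\rm prop}(R,v)>\Psi(R,v)$. As $R/v\to0$, we have $\Psi_{\rm prop}(R,v)\ge(2-o(1))\sqrt{Rv}$.*
3. *There is a proper estimator, using only $D_n$, $\mathcal F$ and $\varepsilon$, with the following property. Along any sequence of problems with $|\mathcal F|=M$, $\mathbb E\sigma_x^2=v$ and $R/v\to0$, its error is at most $(2+\varepsilon)\sqrt{Rv}$ with probability $1-o(1)$. If $v$ is supplied, $\mathbb E\sigma_x^2\le v$ suffices.*

The optimal coefficient of $\sqrt{Rv}$ is therefore $\sqrt2$ in general and $2$ for proper estimators. The lower bound covers the betting loss and any modification of it.

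The estimator in part 3 also improves on sign betting, which minimizes $B(f)=\max_{h\in\mathcal F}T(f,h)$ over $\mathcal F$, where

$$T(f,h)=\frac1n\sum_{(x,y)\in D_n}(y-f_x)\,\mathrm{sign}(h_x-f_x).$$

**Proposition 7.** *In the regime of Theorem 6(3), sign betting has error at most $(2\sqrt2+\varepsilon)\sqrt{Rv}$ with probability $1-o(1)$. On some instances, its error is at least $(2\sqrt2-\varepsilon)\sqrt{Rv}$ with probability $1-o(1)$.*

## 4 Related Work

**Second-order bounds for regression.** The closest works are Li and Jun (2025) and Li, Han and Jun (2026). The clipped bet in $G_j$ is borrowed from the former. The latter proves that, under misspecification, the best proper approximation factor is $3$, in parallel with the density estimation result of Bousquet, Kane and Moran (2019). That limitation concerns the approximation error, which vanishes under realizability. Theorem 6 concerns the estimation error. We know of no earlier exact minimax formula for this problem.

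**Sharp constants.** For estimating one mean, Catoni (2012) obtained the optimal constant with known variance, and Lee and Valiant (2021) removed the need to know it. Their asymptotic parameter is $\ln(1/\delta)$, whereas ours is $\ln|\mathcal F|$.

The noiseless value $\Psi(R,0)=\log_2|\mathcal F|/(2n)$ is familiar from the information-gain bounds of Haussler, Kearns and Schapire (1994). Cesa-Bianchi et al. (1997) and Vovk (1998) give sharp trade-offs for prediction with expert advice. Those control the loss on the observed labels, while we control the distance to the unobserved conditional mean.

**Techniques.** Since $\Psi(R,v)\le\sqrt{R/2}$, Lemma 3 is a variance-sensitive strengthening of an inequality of Tao (2006), whose best constant was found by Ahlswede (2007). Our lower bounds use two classical tools: the information-density strong converse (Wolfowitz, 1957) and soft covering (Wyner, 1975; Han and Verdú, 1993). Choosing a prediction that prevents a potential from growing is the method of defensive forecasting (Vovk, Takemura and Shafer, 2005). Our proper estimator uses Huber's (1964) joint fit of location and scale.

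## 5 Conclusion

For large finite classes, the best second-order bound is $\Psi$. Ignorance of the noise costs nothing asymptotically. Minimizing a loss over the class costs a factor of two in sample size when the variance term dominates.

Three questions remain open. We have shown that $\Psi_{\rm prop}$ is the exact proper error only as $R/v\to0$. We have not determined the sharp constants when $\ln(1/\delta)$ is comparable to $\ln|\mathcal F|$. Finally, the leading constant of the original betting loss is at least $2$, but we do not know its value.

# Appendix

Throughout, $\varphi(t)=C(\sqrt t)$. The power series of $C$ shows that $\varphi$ is increasing and convex on $[0,1]$.

We also use a standard consequence of $e^z\le1+z+z^2$ for $z\le1$. If $D_t\le B$ are martingale differences and $0<\lambda\le1/B$, then with probability at least $1-e^{-L}$,

$$\sum_tD_t\le\lambda\sum_t\mathbb E_{t-1}D_t^2+L/\lambda. \tag{3}$$

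## A Proof of Lemma 1

**Part 1.** Monotonicity is clear. Put $\beta=\alpha\rho^2$. Then (2) maximizes the concave function $\sqrt{\alpha\beta}/2$ subject to

$$0\le\beta\le\alpha\le1,\qquad\alpha\varphi(\beta/\alpha)\le R,\qquad\alpha-\beta\le4v.$$

These constraints are jointly convex in $(\alpha,\beta,R,v)$, so $\Psi$ is concave. In particular, $\Psi(\lambda R,\lambda v)\le\lambda\Psi(R,v)$ for $\lambda\ge1$.

For the scaling inequality, let $(\alpha,\rho)$ be feasible for $(R,v)$, with $\alpha\rho>0$. If $\rho=1$, use $(\ell\alpha,1)$. Otherwise, define $\rho'\in[\rho,1)$ and $\alpha'\le\alpha$ by

$$\frac{1-\rho'^2}{\rho'}=\ell\,\frac{1-\rho^2}\rho,\qquad\alpha'\rho'=\ell\alpha\rho.$$

Then $\alpha'(1-\rho'^2)=\ell^2\alpha(1-\rho^2)$. The function $k(\rho)=(1-\rho^2)C(\rho)/\rho^2$ is decreasing, because the coefficients in the series for $C$ decrease. Hence

$$\alpha'C(\rho')=\frac{k(\rho')(\alpha'\rho')^2}{\alpha'(1-\rho'^2)}\le\frac{k(\rho)(\alpha\rho)^2}{\alpha(1-\rho^2)}=\alpha C(\rho).$$

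So $(\alpha',\rho')$ is feasible for $(R,\ell^2v)$, with objective $\ell\alpha\rho/2$.

**Part 2.** The binary entropy of $p$, in bits, is at most $2\sqrt{p(1-p)}$ (Lin, 1991). Equivalently, $C(\rho)\ge(1-\sqrt{1-\rho^2})\ln2$. Together with $C(\rho)\ge\rho^2/2$, this gives

$$\rho\le\rho\sqrt{1-\rho^2}+\big(1-\sqrt{1-\rho^2}\big)\le\sqrt{2C(\rho)(1-\rho^2)}+C(\rho)/\ln2.$$

Multiply by $\alpha/2$ and apply the constraints.

**Part 3.** The choice $(\alpha,\rho)=(R/\ln2,1)$ gives $R/(2\ln2)$. This is at least $\sqrt{Rv}$ if $R\ge4v$. If $R<4v$, the choice $\alpha=4v$, $\rho^2=R/(4v)$ gives $\sqrt{Rv}$. As $R/v\to0$, the choice $\alpha=4v$, $C(\rho)=R/(4v)$ gives $(1-o(1))\sqrt{2Rv}$, which matches part 2.

**Part 4.** After optimizing over $\alpha$, twice the objective is the minimum of $R\rho/C(\rho)$ and $\rho\min\{1,4v/(1-\rho^2)\}$. The first decreases strictly from $\infty$ to $R/\ln2<1$. The second increases strictly from $0$ to $1$. The maximum is at their unique crossing. ∎

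## B Proof of Theorem 2

Let $(\alpha_0,\rho)$ attain $\Psi(R,v)>0$, and put $\alpha=(1-\varepsilon)\alpha_0$. Let $\mathcal X=\{\circ\}\cup\{\pm1\}^M$. The input equals $\circ$ with probability $1-\alpha$ and is otherwise uniform on the cube. For $i\le M$, set

$$f_i(\circ)=0,\qquad f_i(s)=(1+\rho s_i)/2\quad\text{for }s\in\{\pm1\}^M.$$

For each $i$, the conditional variance is $0$ at $\circ$ and $(1-\rho^2)/4$ on the cube. Its mean is at most $v$.

**A predictor is close to few hypotheses.** Given $g$, put $u=\mathrm{clip}_1((2g-1)/\rho)$ on the cube. Then

$$|g-f_i|\ge\tfrac\rho2|u-s_i|=\tfrac\rho2(1-us_i).$$

Let $\mathcal L(g)=\{i:\|g-f_i\|<(1-\varepsilon)\alpha\rho/2\}$. Each $i\in\mathcal L(g)$ has $\mathbb E_s[us_i]>\varepsilon$. The coordinates $s_i$ are orthonormal, so Bessel's inequality gives $|\mathcal L(g)|\le\varepsilon^{-2}$.

**The sample cannot produce such a short list.** Let $P_i$ be the law of the sample when $f^*=f_i$. Let $Q$ be its law when the labels on the cube are replaced by fair coins. Then

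$$\Lambda_i=\frac{dP_i}{dQ}=\prod_{t:\,x_t\ne\circ}\big(1+\rho\,x_{t,i}(2y_t-1)\big).$$

Under $P_i$, the variable $\ln\Lambda_i$ is a sum of $n$ i.i.d. terms with mean $\alpha C(\rho)$. Since $z\ln^2z\le(z-1)^2$, their second moment is at most $\alpha\rho^2\le2\alpha C(\rho)$. So $\ln\Lambda_i$ has mean at most $(1-\varepsilon)\ln M$ and variance at most $2\ln M$. Chebyshev's inequality gives

$$P_i\big(\Lambda_i>M^{1-\varepsilon/2}\big)\le\frac8{\varepsilon^2\ln M}. \tag{4}$$

Therefore

$$\frac1M\sum_iP_i\big(i\in\mathcal L(\hat f)\big)\le\frac8{\varepsilon^2\ln M}+M^{-\varepsilon/2}\,\mathbb E_Q|\mathcal L(\hat f)|\le\frac1{\varepsilon^2}\Big(\frac8{\ln M}+M^{-\varepsilon/2}\Big).$$

Finally, $(1-\varepsilon)\alpha\rho/2=(1-\varepsilon)^2\Psi(R,v)$. ∎

## C Proof of Lemma 3

Write $F=\mathbb E[Y\mid Z]$, $d=\mathbb E|F-\mathbb EY|$, $V=\mathbb E\,\mathrm{Var}(Y\mid Z)$ and $I=I(Z;Y)$.

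**Lemma 8.** *If $Y\in[0,1]$ takes at most two values, then $d\le\Psi(I,V)$.*

*Proof.* An affine map of $Y$ with slope $\ell\in(0,1]$ changes $(d,V,I)$ to $(\ell d,\ell^2V,I)$. By Lemma 1(1), it suffices to treat $Y\sim\mathrm{Bernoulli}(q)$ with $0<q<1$.

Put $\alpha=4q(1-q)$. Let $\rho_1$ be the total variation distance between the laws of $Z$ given $Y=1$ and given $Y=0$. Let $\rho_2=\sqrt{4\,\mathrm{Var}(F)/\alpha}\in[0,1]$. Bayes' rule and the law of total variance give

$$d=\alpha\rho_1/2,\qquad V=\alpha(1-\rho_2^2)/4.$$

We show that $I\ge\alpha C(\rho_1)$ and $I\ge\alpha C(\rho_2)$. Then $(\alpha,\max\{\rho_1,\rho_2\})$ is feasible for $(I,V)$ and has objective at least $d$. Both steps use the fact that a $\pm1$ variable with mean $z$ has entropy $\ln2-C(z)$.

*The bound for $\rho_2$.* We have $(2q-1)^2=1-\alpha$ and $\mathbb E(2F-1)^2=1-\alpha+\alpha\rho_2^2$. By Jensen's inequality,

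$$I=\mathbb E\varphi\big((2F-1)^2\big)-\varphi(1-\alpha)\ge\alpha\int_0^{\rho_2^2}\varphi'(1-\alpha+\alpha t)\,dt\ge\alpha\varphi(\rho_2^2).$$

The last step uses $1-\alpha+\alpha t\ge t$.

*The bound for $\rho_1$.* Assume $\rho_1>0$. Let $S\in\{\pm1\}$ be a function of $Z$ that attains the total variation distance. Then $z_k=\mathbb E[S\mid Y=k]$ satisfies $z_1-z_0=2\rho_1$. Put $\bar z=qz_1+(1-q)z_0$. Data processing gives

$$I\ge I(S;Y)=qC(z_1)+(1-q)C(z_0)-C(\bar z)=\alpha\rho_1^2\ C[z_0,z_1,\bar z],$$

where the brackets denote the second divided difference. We claim that

$$C[z_0,z_1,\bar z]\ge C[-\rho_1,\rho_1,0]=C(\rho_1)/\rho_1^2.$$

By continuity we may assume $|z_0|,|z_1|<1$. Let $(\omega_0,\omega_1,\omega_2)$ be uniform on the probability simplex. The Hermite–Genocchi formula states that

$$C[z_0,z_1,\bar z]=\tfrac12\,\mathbb EC''(W),\qquad W=\omega_0z_0+\omega_1z_1+\omega_2\bar z.$$

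Exchanging $\omega_0$ and $\omega_1$ gives a variable $W'$ with the same law, and $(W-W')/2=(\omega_1-\omega_0)\rho_1$. The function $C''(z)=1/(1-z^2)$ is even and convex, so

$$\mathbb EC''\big((\omega_1-\omega_0)\rho_1\big)\le\tfrac12\mathbb EC''(W)+\tfrac12\mathbb EC''(-W')=\mathbb EC''(W).$$

The left side is $2C[-\rho_1,\rho_1,0]$, which proves the claim. ∎

Call $(a,b,c)$ *admissible* if $a>0$, $b,c\ge0$, and $\Psi(R',v')\le aR'+bv'+c$ for all $R',v'\ge0$.

**Lemma 9.** *Let $(a,b,c)$ be admissible. Let $w$ be a finite probability vector, $s_k\in[-1,1]$ and $z_k\in\mathbb R$. Put*

$$g_k(y)=\frac{s_k(y-m)-b(y-z_k)^2-c}a,\qquad U(y)=\ln\sum_kw_ke^{g_k(y)}.$$

*Then $\mathbb EU(Y)\le0$ for every $Y\in[0,1]$ with mean $m$.*

*Proof.* Every law on $[0,1]$ with mean $m$ is a mixture of laws with mean $m$ and at most two atoms. So assume that $Y$ takes at most two values.

Define $Z$ by $\mathbb P(Z=k\mid Y)=w_ke^{g_k(Y)-U(Y)}$. Then

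$$\mathbb Eg_Z(Y)-\mathbb EU(Y)=\mathbb E\,\mathrm{KL}(P_{Z\mid Y}\,\|\,w)\ge I.$$

Also, $\mathbb E[s_Z(Y-m)]\le d$ and $\mathbb E(Y-z_Z)^2\ge V$. Lemma 8 and admissibility give $\mathbb Eg_Z(Y)\le(d-bV-c)/a\le I$. ∎

*Proof of Lemma 3.* Apply Lemma 9 with $w$ the law of $Z$, $m=\mathbb EY$, $z_k=\mathbb E[Y\mid Z=k]$ and $s_k=\mathrm{sign}(z_k-m)$. The variational formula for relative entropy gives

$$(d-bV-c)/a=\mathbb Eg_Z(Y)\le I+\mathbb EU(Y)\le I.$$

For $t>0$, take a supporting plane of $\Psi$ at $(I+t,V+t)$. Its coefficients are nonnegative, because $\Psi$ is nonnegative on the whole quadrant. Adding $t$ to the first coefficient gives an admissible triple, so $d\le\Psi(I+t,V+t)+tI$. Let $t\downarrow0$ and use compactness in (2). ∎

## D Proofs of Theorem 4 and Corollary 5

Let $R$ be as in Algorithm 1, $L=\ln(4/\delta)\ge1$ and $v=\mathbb E\sigma_x^2$. The case $R\ge\ln2$ is immediate, so assume $R<\ln2$. Then $n\ge\varepsilon^{-4}$ and $N\ge(1-2\varepsilon)n$.

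Each triple $(a_j,b_j,c_j)$ is admissible. Put $\tau_j=\varepsilon R/\psi_j$. The construction and Lemma 1(3) give

$$a_jR+b_jv_j+c_j=(1+\varepsilon)\psi_j,\qquad\frac{\varepsilon^2}{a_j}\le\tau_j\le2\varepsilon,\qquad\tau_jv_j\le\varepsilon\psi_j,\qquad v_j\ge\varepsilon^2R. \tag{5}$$

**Lemma 10.** *The prediction in Step 4 exists for every history and every $x$.*

*Proof.* Let $P(m,y)$ be the value of $\Phi_t-\Phi_{t-1}$ for prediction $m$ and label $y$. It is continuous, and

$$P(m,y)=\sum_jW_j\Big(\exp\big(\varepsilon^2U_j(y)-\varepsilon^4(y-m)^2/a_j^2\big)-1\Big).$$

Here $W_j>0$ is the $j$-th summand of $\Phi_{t-1}$. The function $U_j$ has the form in Lemma 9, with $z_f=f_x$, $s_f=\mathrm{clip}_1(n(f_x-m))$, and $w$ the normalized exponential weights from the first $t-1$ rounds. Note that $U_j(y)\le|y-m|/a_j$, so $P(m,m)\le0$.

Let $Y$ have mean $m$ and take two values $y_0<m<y_1$. Put

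$$\lambda_j=\max\Big\{\frac{U_j(y_1)}{y_1-m},\ -\frac1{a_j}\Big\},\qquad\text{so that }|\lambda_j|\le1/a_j.$$

Then $U_j(y)\le\lambda_j(y-m)$ at $y_1$. The same holds at $y_0$. If the first term attains the maximum, this follows from $\mathbb EU_j(Y)\le0$. Otherwise it follows from $U_j(y_0)\le|y_0-m|/a_j$.

Apply $e^{\zeta-\zeta^2}\le1+\zeta$, valid for $|\zeta|\le1/2$, with $\zeta=\varepsilon^2\lambda_j(Y-m)$. This yields

$$\mathbb EP(m,Y)\le0. \tag{6}$$

Consider the closed subsets of $[0,1]$

$$A_+=\{m:P(m,y)\le0\text{ for all }y\in[m,1]\},\qquad A_-=\{m:P(m,y)\le0\text{ for all }y\in[0,m]\}.$$

We have $1\in A_+$ and $0\in A_-$. If some $m$ lay in neither set, $P(m,\cdot)$ would be positive at a point on each side of $m$, contradicting (6). So the two sets cover $[0,1]$, and by connectedness they intersect.

The valid predictions form a compact set with closed graph in the weights and in $(f_x)_{f\in\mathcal F}$. The smallest one is therefore a measurable choice. ∎

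*Proof of Theorem 4.* We apply (3) four times, each time with failure probability $\delta/4$.

**Step 1: a suitable plane.** Each variable $(y-f_x)^2$ lies in $[0,1]$, so its variance is at most its mean. That mean is at least $v$, with equality for $f^*$.

On the points set aside, (3) with $\lambda=1/2$ and a union bound over $\mathcal F$ gives $\tilde v\ge v/2-2R/\varepsilon$. Applying (3) to $f^*$ with $\lambda=1$ gives $\tilde v\le2v+R/\varepsilon$. Thus $v\le\bar v\le4v+6R/\varepsilon$, and some $j$ satisfies

$$v\le v_j\le(1+4\varepsilon^3)v+6\varepsilon^2R.$$

Condition on these points and fix this $j$. By concavity and Lemma 1,

$$\begin{aligned}\psi_j&\le(1+4\varepsilon^3)\Psi(R,v)+\Psi(R,6\varepsilon^2R)-\Psi(R,0)\\&\le(1+4\varepsilon^3)\Psi(R,v)+\sqrt{12}\,\varepsilon R\ =\ (1+O(\varepsilon))\Psi(R,v).\end{aligned}\tag{7}$$

**Step 2: a pathwise inequality.** Put $\Delta_t=f^*(x_t)-m_t(x_t)$, $\xi_t=y_t-f^*(x_t)$ and $s_t=\mathrm{clip}_1(n\Delta_t)$. Keeping only the term $(j,f^*)$ in $\Phi_N\le1$ gives

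$$\sum_tG_j\big(f^*(x_t),m_t(x_t),y_t\big)\le\ln|\mathcal F|+\varepsilon^{-2}\ln J\le nR.$$

By (5), this implies

$$\sum_ts_t(\Delta_t+\xi_t)\le n(a_jR+c_j)+b_j\sum_t\xi_t^2+\tau_j\sum_t(\Delta_t+\xi_t)^2.$$

We have $s_t\Delta_t\ge|\Delta_t|-1/n$ and $(\Delta_t+\xi_t)^2\le2|\Delta_t|+2\xi_t^2$. So $X_t=(1-4\varepsilon)|\Delta_t|+s_t\xi_t$ satisfies

$$\sum_tX_t\le1+n(a_jR+c_j)+(b_j+2\tau_j)\sum_t\xi_t^2. \tag{8}$$

**Step 3: concentration.** Recall that $L\le\varepsilon^4nR$. By (3) with $\lambda=\varepsilon$, and by (5),

$$\sum_t\xi_t^2\le(1+\varepsilon)nv+L/\varepsilon\le(1+2\varepsilon)nv_j.$$

Substituting in (8) and using (5) again gives

$$\sum_tX_t\le1+(1+2\varepsilon)(1+3\varepsilon)n\psi_j.$$

Let $e_t=\|m_t-f^*\|$. Then $\mathbb E_{t-1}X_t=(1-4\varepsilon)e_t$, $\mathbb E_{t-1}X_t^2\le e_t+v$, and $\mathbb E_{t-1}X_t-X_t\le2$. By (3) with $\lambda=\tau_j$,

$$(1-4\varepsilon)\sum_te_t\le\sum_tX_t+\tau_j\sum_te_t+\tau_jnv+L/\tau_j.$$

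Here $\tau_j\le2\varepsilon$, $\tau_jnv\le\varepsilon n\psi_j$ and $L/\tau_j\le\varepsilon^3n\psi_j$. Also, $1\le\varepsilon^4nR\le2\varepsilon^4n\psi_j$. Hence

$$(1-6\varepsilon)\sum_te_t\le(1+O(\varepsilon))\,n\psi_j.$$

Since $\|\hat f-f^*\|\le\frac1N\sum_te_t$, the theorem follows from (7). ∎

*Proof of Corollary 5.* Let $\varepsilon\to0$ so slowly that $\varepsilon^{-4}\ln(4/\delta)=o(\ln M)$. The probability in Theorem 2 then tends to $1$. Theorem 4 gives the matching upper bound, because $\Psi(\lambda R,v)\le\lambda\Psi(R,v)$ for $\lambda\ge1$. ∎

## E Proof of Theorem 6

### E.1 The lower bound (parts 1 and 2)

Let $(\alpha_0,\rho_1,\rho_2)$ attain $\Psi_{\rm prop}(R,v)$. Put $\alpha=(1-\varepsilon)\alpha_0$ and $M'=\lfloor M/2\rfloor$. The input equals $\circ$ with probability $1-\alpha$. Otherwise it is a uniform point $(b,s)\in\{1,2\}\times\{\pm1\}^{2\times M'}$.

For each *type* $k\in\{1,2\}$ and each $i\le M'$, set $f_{k,i}(\circ)=0$ and

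$$f_{k,i}(b,s)=\begin{cases}(1+\rho_1s_{k,i})/2,&b=k,\\(1+\rho_2s_{k,i})/2,&b\ne k.\end{cases}$$

Labels are Bernoulli, so $\mathbb E\sigma_x^2=\alpha(2-\rho_1^2-\rho_2^2)/8\le v$. Two functions of different types are at distance

$$\alpha\max\{\rho_1,\rho_2\}/2\ge(1-\varepsilon)\Psi_{\rm prop}(R,v).$$

It suffices to show that the sample does not reveal the type.

Define $Q$ and the likelihood ratios $\Lambda_{k,i}$ as in Appendix B. The same mean and variance bounds hold, so (4) holds. Fix $k$. Under $Q$, condition on everything except the cube coordinates $s$. The variables $\Lambda_{k,1},\dots,\Lambda_{k,M'}$ are then i.i.d. with mean $1$.

Put $\Lambda'_i=\Lambda_{k,i}\mathbf 1\{\Lambda_{k,i}\le M^{1-\varepsilon/2}\}$. Its conditional variance is at most $M^{1-\varepsilon/2}$. Also, $\mathbb E_Q(\Lambda_{k,i}-\Lambda'_i)$ is the probability bounded in (4). Hence

$$\mathbb E_Q\Big|\frac1{M'}\sum_i\Lambda_{k,i}-1\Big|\le\sqrt{\frac{M^{1-\varepsilon/2}}{M'}}+\frac{16}{\varepsilon^2\ln M}=o(1).$$

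So the uniform mixture over either type is within $o(1)$ of $Q$ in total variation. Under $Q$, a proper estimator outputs one of the two types with probability at most $1/2$. For some $f^*$ of that type, it therefore outputs the other type with probability at least $1/2-o(1)$. This proves part 1.

For part 2, let $(\alpha,\rho)$ attain $\Psi(R,v)$. By Lemma 1(4), $0<\rho<1$. Put $\rho_1^2=\rho^2+t$ and $\rho_2^2=\rho^2-t$ for small $t>0$. The variance constraint is unchanged, and $C(\rho_1)+C(\rho_2)$ exceeds $2C(\rho)$ by a term of order $t^2$. Feasibility is restored by reducing $\alpha$ by order $t^2$, while $\rho_1-\rho$ is of order $t$. Thus $\Psi_{\rm prop}>\Psi$.

As $R/v\to0$, the choice $\alpha=4v$, $\rho_2=0$, $C(\rho_1)=R/(2v)$ gives $(2-o(1))\sqrt{Rv}$. ∎

### E.2 The upper bound (part 3)

Let $r\approx\sqrt{2Rv}$. We first learn an approximately Euclidean ball of radius $r$ that contains $f^*$. An arbitrary hypothesis in this ball can be at distance $2r$ from $f^*$. We then find one that makes an almost non-obtuse angle with $f^*$ at the center, which gives distance about $\sqrt2\,r$.

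It suffices to prove the bound $(2+O(\varepsilon))\sqrt{Rv}$ for small $\varepsilon$. Put $K=24/\varepsilon$ and, for $u>0$, define

$$h(d,u)=\max_{|\theta|\le K}\Big\{\theta d+\frac u2(1-\theta^2)\Big\},\qquad\chi(z)=z\,\mathbf 1\{|z|\le3\}.$$

The maximizer is $\theta=\mathrm{clip}_K(d/u)$. The function $h$ is jointly convex, with $\partial_dh=\theta$ and $\partial_uh=(1-\theta^2)/2$. Also, $h\ge\max\{|d|,u/2\}$.

**Lemma 11.** *For all $d,d'\in\mathbb R$, $u>0$, $\tau>0$ and $|\beta|\le3$,*

$$h(d+\tau u\beta,u)\le\tau\beta d+(1+3\tau/K+9\tau^2)\,h(d,u), \tag{9}$$

$$\sqrt2\,|d-d'|\le h(d,u)+h(d',u)-d\,\chi(d'/u). \tag{10}$$

*Proof.* Since $\partial_dh$ is $(1/u)$-Lipschitz in $d$, the left side of (9) is at most $h+\tau\beta u\theta+\tau^2\beta^2u/2$. Now use $|u\theta-d|=(|d|-Ku)_+\le h/K$ and $u/2\le h$.

For (10), assume $u=1$ by homogeneity. If $|d'|\le3$, then $h(d',1)=(1+d'^2)/2$. Taking $\theta=d'\pm\sqrt2$ in $h(d,1)$ gives

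$$h(d,1)+h(d',1)-dd'\ge\pm\sqrt2\,(d-d').$$

If $|d'|>3$, add the inequalities $h(d,1)\ge\sqrt2|d|-1/2$ and $h(d',1)\ge3|d'|-4\ge\sqrt2|d'|+1/2$. ∎

**Phase 0: the noise level.** Compute $\tilde v$ on $\lceil\varepsilon n\rceil$ points, as in Algorithm 1. By (3) with $\lambda=\varepsilon$ and $L=2\ln M$, with probability $1-o(1)$,

$$|\tilde v-v|\le\varepsilon v+2R/\varepsilon^2.$$

Since $R=o(v)$, the number $\bar v=(1+3\varepsilon)\tilde v$ satisfies $v\le\bar v\le(1+O(\varepsilon))v$. Condition on these points. If $v$ is supplied, take $\bar v=v$ instead.

From now on we use only $\mathbb E\sigma_x^2\le\bar v$ and $R=o(\bar v)$. Put $r=\sqrt{2R\bar v}$ and $\eta=r/\bar v$. Then

$$\eta\to0,\qquad R=\eta r/2=o(r),\qquad\bar v/n=r^2/(2\ln M)=o(r^2). \tag{11}$$

**Phase 1: a center and a scale.** Reserve $\lceil\varepsilon n\rceil$ further points for Phase 2, and index the rest by $t=1,\dots,N$. Start from uniform weights $w_1$ on $\mathcal F$. At round $t$, for each $x$, let $(m_t(x),u_t(x))$ be the lexicographically first minimizer of

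$$\sum_fw_t(f)\,h(f_x-m,u)\quad\text{over }(m,u)\in[0,1]\times[\varepsilon r,1].$$

Write $m,u$ for the values at $x_t$, and put $\theta_f=\mathrm{clip}_K((f(x_t)-m)/u)$. The derivative of the objective in $m$ is nonpositive at $m=0$ and nonnegative at $m=1$. Its derivative in $u$ is nonnegative at $u=1$. The optimality conditions therefore give

$$\mathbb E_{w_t}\theta_f=0,\qquad\mathbb E_{w_t}\theta_f^2\le1,\qquad u\,(1-\mathbb E_{w_t}\theta_f^2)\le\varepsilon r.$$

Update $w_{t+1}(f)\propto w_t(f)e^{\eta X_t(f)}$, where

$$X_t(f)=\theta_f(y_t-m)+\tfrac u2(1-\theta_f^2).$$

We have $|X_t|\le K^2$, $\mathbb E_{w_t}X_t\le\varepsilon r/2$ and $\mathbb E_{w_t}X_t^2\le(1+\varepsilon)(y_t-m)^2+O_\varepsilon(u)$. Use $e^z\le1+z+z^2e^{|z|}/2$. For small $\eta$ and a constant $B_\varepsilon$,

$$\frac1\eta\ln\mathbb E_{w_t}e^{\eta X_t}\le\frac{\varepsilon r}2+\frac{(1+2\varepsilon)\eta}2(y_t-m)^2+B_\varepsilon\eta u.$$

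Define

$$Z_t=X_t(f^*)-\frac{(1+2\varepsilon)\eta}2(y_t-m)^2-B_\varepsilon\eta u.$$

Since $w_{N+1}(f^*)\le1$, on every sample path

$$\sum_tZ_t\le\frac{\ln M}\eta+\frac{n\varepsilon r}2=\frac{(1+\varepsilon)nr}2. \tag{12}$$

Let $A_t=\mathbb E_xh(f^*_x-m_t(x),u_t(x))$. Then $\mathbb E_{t-1}X_t(f^*)=A_t$, $\mathbb E_{t-1}(y_t-m)^2\le\bar v+A_t$ and $\mathbb E_{t-1}u\le2A_t$. Consequently,

$$\mathbb E_{t-1}Z_t\ge(1-O_\varepsilon(\eta))A_t-\frac{(1+2\varepsilon)r}2,\qquad\mathbb E_{t-1}Z_t^2=O_\varepsilon(\bar v+A_t).$$

Taking expectations in (12) gives $\mathbb E\sum_tA_t=O(nr)=O(n\bar v)$. So the martingale $\sum_t(Z_t-\mathbb E_{t-1}Z_t)$ has variance $O_\varepsilon(n\bar v)$, which is $o(n^2r^2)$ by (11). By Chebyshev's inequality and (12), with probability $1-o(1)$,

$$\frac1N\sum_tA_t\le(1+O(\varepsilon))r.$$

Let $\mu_0$ and $\bar u$ be the averages of the functions $m_t$ and $u_t$. Define $H(f,\mu)=\mathbb E_xh(f_x-\mu_x,\bar u_x)$. By convexity,

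$$H(f^*,\mu_0)\le(1+O(\varepsilon))r\le2r. \tag{13}$$

**Phase 2: selection.** Put $\tau=\varepsilon/72$ and $S=\lfloor288/\varepsilon^2\rfloor+1$. Divide the reserved points into $2S$ blocks of size $\lfloor\varepsilon n/(2S)\rfloor$. For $i=0,\dots,S-1$, do the following.

1. On a fresh block, choose $f_i\in\mathcal F$ to minimize the empirical version of $H(\cdot,\mu_i)$. Put $\chi_i=\chi((f_i-\mu_i)/\bar u)$.
2. On another fresh block, compute the mean $\hat\Gamma_i$ of $(y-\mu_i(x))\chi_i(x)$.
3. If $\hat\Gamma_i\ge-2\varepsilon r$, return $f_i$. Otherwise, put $\mu_{i+1}=\mu_i-\tau\bar u\chi_i$.

If no stage returns, output any element of $\mathcal F$.

Suppose that stage $i$ is reached with $H(f^*,\mu_i)\le2r$. The function $\mu_i$, and hence the integrand of $H$, is bounded by $O_\varepsilon(1)$. By (3) and a union bound, with probability $1-o(1)$ every empirical value is within $\varepsilon H(f,\mu_i)+O_\varepsilon(R)$ of $H(f,\mu_i)$. Thus

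$$H(f_i,\mu_i)\le(1+O(\varepsilon))H(f^*,\mu_i)+o(r). \tag{14}$$

The variable $\hat\Gamma_i$ has mean $\Gamma_i=\mathbb E_x[(f^*-\mu_i)\chi_i]$ and variance $O_\varepsilon((\bar v+r)/n)=o(r^2)$. So $|\hat\Gamma_i-\Gamma_i|\le\varepsilon r$ with probability $1-o(1)$.

If the stage does not return, then $\Gamma_i\le-\varepsilon r$, and (9) gives

$$H(f^*,\mu_{i+1})\le H(f^*,\mu_i)-\tau r\,(\varepsilon-6/K-18\tau)=H(f^*,\mu_i)-\varepsilon^2r/144.$$

The hypothesis $H(f^*,\mu_i)\le2r$ is therefore preserved. Since $H\ge0$, one of the $S$ stages returns. Since $S$ is a constant, all the events above hold together with probability $1-o(1)$.

At the returning stage, $\Gamma_i\ge-3\varepsilon r$. By (10), (13) and (14),

$$\sqrt2\,\|f_i-f^*\|\le H(f^*,\mu_i)+H(f_i,\mu_i)-\Gamma_i\le(2+O(\varepsilon))r.$$

Hence $\|f_i-f^*\|\le(2+O(\varepsilon))\sqrt{Rv}$. ∎

## F Proof of Proposition 7

Put $r=\sqrt{2Rv}$. All statements below hold with probability $1-o(1)$.

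**Upper bound.** Bernstein's inequality and a union bound give $B(f^*)\le(1+o(1))r$. As in Li, Han and Jun (2026), the empirical $L_1$ distance between $\hat f$ and $f^*$ equals $T(\hat f,f^*)+T(f^*,\hat f)$. This is at most $B(\hat f)+B(f^*)\le2B(f^*)$.

By (3) and a union bound, the same distance is at least $(1-\lambda)\|\hat f-f^*\|-2R/\lambda$ for any fixed $\lambda\in(0,1)$. Since $R=o(r)$, taking $\lambda$ small proves the bound.

**Lower bound.** Use the input distribution and functions $f_i$ of Appendix B, with $M-1$ cube coordinates. Take $\alpha=4v$ and choose $\rho=o(1)$ so that $\alpha\rho/2=(2-\varepsilon/2)r$. Add to the class the function $f^*$ that equals $1/2$ on the cube and $0$ at $\circ$. Draw Bernoulli labels from $f^*$, so that $\mathbb E\sigma_x^2=v$.

The number of sample points in the cube is $n'=(1+o(1))4nv$, and $\ln M=o(n')$. Given $n'$, the variables $2nT(f^*,f_i)$ are independent sums of $n'$ fair signs.

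The binomial moderate deviation estimate states that such a sum exceeds $z\sqrt{n'}$ with probability $e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $z=o(\sqrt{n'})$. Hence

$$B(f^*)=\max_iT(f^*,f_i)\ge(1-o(1))r.$$

Let $i$ attain this maximum. By Hoeffding's inequality, every two coordinates disagree on at most $(1/2+o(1))n'$ sample points. Therefore

$$T(f_i,f^*)=\frac{n'\rho}{2n}-T(f^*,f_i)\le(1-\varepsilon/2+o(1))r,$$

and for every $k$,

$$T(f_i,f_k)=\frac{T(f^*,f_k)-T(f^*,f_i)}2+\frac\rho{2n}\#\{t:x_t\ne\circ,\ x_{t,i}\ne x_{t,k}\}\le(1-\varepsilon/4+o(1))r.$$

So $B(f_i)<B(f^*)$, and sign betting does not return $f^*$. Every other hypothesis has error $(2-\varepsilon/2)r\ge(2\sqrt2-\varepsilon)\sqrt{Rv}$. ∎
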